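\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{mathptmx}
\newcommand{\F}{\mathbb F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}

\begin{document}
\title{Beating Grover Search for Rectangular Distance Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum minimum finding computes the distance product, that is, the $(\min,+)$-product, of an $n_1\times n_2$ matrix and an $n_2\times n_3$ matrix in time $\tilde O(n_1n_3\sqrt{n_2})$. We improve this bound by a polynomial factor whenever the three dimensions are polynomially related and the inner one is polynomially smaller than an outer one. The entries can be arbitrary integers of polynomial size. Our algorithms work in the quantum RAM model, with random access gates acting on quantum memory, and give the following results.
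\begin{itemize}
\item For every fixed $0<\beta<1$, the distance product of an $n\times n^\beta$ matrix and an $n^\beta\times n$ matrix can be computed in time $O(n^{2+\beta/2-\varepsilon})$ for some $\varepsilon>0$.
\item For every fixed $0<\delta\le 1$, any $n^\delta$ distance products of $n\times n$ matrices that share their right factor can be computed in time $O(n^{5/2-\varepsilon})$ per product, for some $\varepsilon>0$.
\item All distances in a directed graph with bounded integer weights and no negative cycle can be computed polynomially faster than by combining Zwick's algorithm with quantum minimum finding. If the matrix multiplication exponent is $2$, our exponent is below the $7/3$ given by that combination.
\end{itemize}
The savings in the exponents are constants, but extremely small ones, and we obtain no improvement for a single square product. The algorithms run many quantum searches in lockstep and let them share an algebraic data structure that is built and erased in superposition.
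\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
The distance product of an $n_1\times n_2$ matrix $A$ and an $n_2\times n_3$ matrix $B$ is the matrix $A\star B$ with entries $\min_k(A[i,k]+B[k,j])$. It is the matrix product over the semiring $(\mathbb Z\cup\{\infty\},\min,+)$, and the basic step of many algorithms for all-pairs shortest paths (APSP). Applying quantum minimum finding \cite{DH96,Gro96} to each entry computes it in time\footnote{Throughout, $\tilde O(\cdot)$ hides factors polylogarithmic in the dimensions and in the largest absolute value of a finite entry.}
\[
\tilde O(n_1n_3\sqrt{n_2}).
\]
We call this the \emph{Grover bound}. For square matrices it is $\tilde O(n^{5/2})$.

Le Gall and Nishimura \cite{LN13} asked for which semirings the Grover bound can be beaten. They computed the $(\max,\min)$-product in time $O(n^{2.473})$. They also computed the $\ell$ leading bits of the distance product in time $O(2^{0.64\ell}n^{2.46})$, which is an improvement only while $\ell$ is a small fraction of $\log n$. Nayebi and Vassilevska Williams \cite{NV14} obtained faster quantum APSP algorithms for several structured classes of weights. For general weights, the optimality of the exponent $5/2$ is known as the Quantum APSP Conjecture \cite{ABLPS22}. The related triangle problems can be solved with fewer queries than Grover search needs (see, e.g., \cite{Goy26}), but those algorithms are not known to save time.

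In the classical setting, Alman and Vassilevska Williams \cite{AV26} recently presented the first truly subcubic algorithm for the distance product. Their exponent, and those of the subsequent papers \cite{ANV26,SY26}, are above $2.99$. A classical algorithm matching the Grover bound for the shape $n\times n^\beta\times n$ would give exponent $3-\beta/2$ for square matrices, which is below all of these as soon as $\beta\ge 0.02$.
\vspace{2mm}

\noindent{\bf Our results.}
We show that the Grover bound is not optimal for the distance product. All our results are in the quantum RAM model described in Section~\ref{sec_prelim}, where quantum memory can be read and written at an address given in superposition.

\begin{theorem}\label{th_main}
There is an absolute constant $c\in(0,1/2]$ with the following property. Let $A$ be an $n_1\times n_2$ matrix and $B$ an $n_2\times n_3$ matrix with entries in $\{-W,\ldots,W\}\cup\{\infty\}$, where $n_1\ge n_2$. Then $A\star B$ can be computed on a quantum RAM, with high probability, in time
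\[
\tilde O\left(\frac{n_1n_3\sqrt{n_2}}{\rho^{\,c}}\right),\qquad\text{where }\ \rho=\min\left\{\frac{n_1}{n_2},\,n_2,\,n_3\right\}.
\]
\end{theorem}

\noindent
The roles of $n_1$ and $n_3$ can be exchanged by transposition. For the shape $n\times n^\beta\times n$ the exponent is
\[
2+\beta/2-c\cdot\min\{\beta,1-\beta\},
\]
which is below the Grover exponent for every $0<\beta<1$. To our knowledge, no polynomial improvement over the Grover bound was known for general entries, except possibly for products so thin that classical algorithms compete with it. The constant $c$ given by our proof is astronomically small, and we have not tried to optimize it.

Theorem \ref{th_main} gives nothing when $n_1=n_2=n_3$, so it does not refute the Quantum APSP Conjecture. It does apply to square matrices once slightly more than one product is wanted.

\begin{theorem}\label{th_square}
Let $1\le h\le n$. For $n\times n$ matrices whose finite entries are integers of polynomial size, a quantum RAM can compute the following with high probability.
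\begin{itemize}
\item[(i)] The products $A_1\star B,\ldots,A_h\star B$, in total time $\tilde O(h^{1-c}n^{5/2})$.
\item[(ii)] The first $h$ powers of $A$ under the distance product, in total time $\tilde O(h^{1-c}n^{5/2})$.
\item[(iii)] For $A$ and $B$ with finite entries, the $h$ smallest of the $n$ sums $A[i,k]+B[k,j]$ for every $(i,j)$, in total time $\tilde O\big(\sqrt h\,n^{5/2}/\min\{h,n/h\}^{c}\big)$.
\end{itemize}
\end{theorem}

\noindent
Quantum search alone gives $\tilde O(hn^{5/2})$ for the first two tasks and $\tilde O(\sqrt h\,n^{5/2})$ for the third. The second task is the all-hops shortest paths problem: for all pairs of vertices and all $t\le h$, find the least weight of a walk with $t$ edges.

Our last result concerns APSP in directed graphs with small weights. Let $\omega(1,r,1)$ be the exponent of multiplying an $n\times n^r$ matrix by an $n^r\times n$ matrix, let $\omega=\omega(1,1,1)$, and let $\mu$ be the solution of
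\[
\omega(1,\mu,1)=1+3\mu/2 .
\]
Zwick's algorithm \cite{Zwi02}, combined with quantum minimum finding, has exponent $2+\mu/2$ (see \cite{NV14} and \cite[Section 10.12.1]{Sen26} for this approach). This exponent is at most $2.3536$ by the current bounds on rectangular matrix multiplication \cite{Uzn26}, and it equals $7/3$ if $\omega=2$.

\begin{theorem}\label{th_apsp}
There is a constant $\varepsilon>0$ such that a quantum RAM can compute, with high probability and in time $O(n^{2+\mu/2-\varepsilon})$, all distances in a directed graph with $n$ vertices, integer weights of absolute value $O(1)$ and no negative cycle.
\end{theorem}

\noindent
The proof of Theorem \ref{th_apsp} uses the recent bound $\omega\le 9/4$ \cite{Ope26}. Theorems \ref{th_main} and \ref{th_square} use no bound on $\omega$.

We now outline the proof of Theorem \ref{th_main}. Cut the inner dimension into blocks of $d$ indices. After hashing, we can decide whether a block contains a witness for the entry $(i,j)$ from inner products of dimension about $d^2$. If these could be evaluated in time well below $\sqrt d$, searching over blocks would beat searching over indices. The data structure of \cite{AV26} evaluates inner products in sublinear time, but its tables for all rows and all blocks are far larger than the Grover bound.

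We build only the tables that are in use. Each row of $A$ runs its own search and holds a block in superposition. At each step we sort the rows, in superposition, by the block they hold. Since $n_1\gg n_2$, they fall into large batches. We build a table for each batch, use it during an inner search over the columns, and erase it. This is affordable only if the table costs less, per row, than the \emph{square root} of the number of columns it serves. The main technical part of the paper is a data structure with this property. It reaches a very small evaluation time because the column index is revealed to it in several stages, as happens naturally in a nested search.

Several ingredients come from earlier work. The idea of taking a tensor power of a bilinear identity, tabulating the products used by many outputs and computing the others on demand is from \cite{AV26}. Our identity is modeled on that of Sch\"onhage \cite{Sch81}, used there, with one side replaced by the local decoding of Reed--Muller codes (see \cite{Yek12}). Hashing exact sums into inner products follows \cite{AV26,Pat10,VX20}, and inputs revealed in stages appear in \cite{BNS19,Pat10}. Parallel quantum searches have been made to share memory look-ups in \cite{Bea13}, and oracle evaluations in work on quantum mass production \cite{HKW25,Kre23}.

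\section{Preliminaries}\label{sec_prelim}

We write $[n]=\{1,\ldots,n\}$. For a matrix $Y$ and a column index $j$, we write $Y[j]$ for that column. ``With high probability'' means that the error probability can be made any fixed inverse polynomial in the size of the instance.
\vspace{2mm}

\noindent{\bf The quantum RAM model.}
The entries of the input can be queried in superposition. An algorithm may use elementary gates and the random access gate
\[
\ket{i,\,b,\,y_1\ldots y_m}\longmapsto\ket{i,\,y_i,\,y_1\ldots y_{i-1}\,b\,y_{i+1}\ldots y_m},
\]
and each query or gate costs one unit of time. This is the model of Ambainis's algorithm for element distinctness \cite{Amb07}, and it is commonly used in quantum fine-grained complexity \cite{BLPS22,Goy26}. It allows more than read-only access to classical data, and we use the additional power. We need two standard facts.

\begin{fact}[reversible simulation; see \cite{Ben73,BLPS22}]\label{fact_rev}
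A deterministic RAM algorithm with worst-case running time $T$ can be run on a superposition of inputs with $\tilde O(T)$ gates, if its history is kept in fresh memory. The run can be undone at the same cost. Memory that the algorithm only reads acts as a control, and its size affects the cost only logarithmically.
\end{fact}

\begin{fact}[quantum search \cite{BBHT98,Gro96}]\label{fact_search}
For every $N$ and $\eta\in(0,1/2)$ there is a unitary circuit with $O(\sqrt N\log(1/\eta))$ oracle gates and $\sqrt N\,\mathrm{polylog}(N/\eta)$ other gates that has the following property. Suppose the oracle is $\ket{j,b}\mapsto\ket{j,b\oplus\phi(j)}$ for some $\phi\colon[N]\to\{0,1\}$, and the workspace starts at zero. Then, up to error $\eta$ in norm, the circuit adds $\bigvee_j\phi(j)$ to a target qubit and returns the workspace to zero.
\end{fact}

\noindent{\bf Rectangular matrix multiplication and shortest paths.}
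The next two facts are used only for Theorem~\ref{th_apsp}. Exponents are taken over the rationals.

\begin{fact}[\cite{LR83,Ope26}]\label{fact_omega}
On $[0,1]$ the function $r\mapsto\omega(1,r,1)$ is convex, $1$-Lipschitz and at least $2$. Moreover, $\omega\le 9/4$.
\end{fact}

\noindent
It follows that $\mu$ is well defined and lies in $[2/3,1)$. The bound $\omega(1,r,1)\le 1+r+1/(4r)$ for $r\ge 1/2$ from \cite{Uzn26} gives $\mu\le 1/\sqrt2$.

\begin{fact}[\cite{Zwi02}]\label{fact_zwick}
(i) For fixed $r\in[0,1]$, a distance product of shape $n\times n^r\times n$ whose finite entries are integers of absolute value at most $s\le\mathrm{poly}(n)$ can be computed classically in time $s\cdot n^{\omega(1,r,1)+o(1)}$.
(ii) For the graphs of Theorem \ref{th_apsp}, all distances can be computed with high probability from $O(\log n)$ distance products and $\tilde O(n^2)$ additional work. For each of these products there is an $s$ with $1\le s\le O(n)$ such that its shape is $n\times\tilde O(n/s)\times n$ and its finite entries have absolute value $O(s)$.
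\end{fact}

\section{Staged Inner Products}\label{sec_ds}

This section is classical and deterministic. We construct a data structure that receives many vectors at once and later evaluates their inner products with columns of known matrices. Each time a part of the column index becomes known, it replaces the vectors by shorter ones. The difference between the old inner product and the new one can be read from a small table shared by many vectors.

\begin{definition}\label{def_ds}
A \emph{library} is a list of matrices $Y_1,\ldots,Y_H$ over a finite field $\F$, each with $D$ rows and with columns indexed by $[K_1]\times\cdots\times[K_L]$. A \emph{staged inner product structure} preprocesses the library and then serves $P$ requests together, as follows.
\begin{itemize}
\item In stage $0$ it receives, for each $i\in[P]$, a request $(e_i,x_i)\in[H]\times\F^D$.
\item In stage $s$, for $s=1,\ldots,L-1$, it receives an index $j^i_s\in[K_s]$ for each $i\in[P]$.
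\item It then answers queries. The answer to $(i,j_L)\in[P]\times[K_L]$ is $\ip{x_i}{Y_{e_i}[j^i_1,\ldots,j^i_{L-1},j_L]}$.
\end{itemize}
Each stage and each query may read what was written earlier, but writes only to fresh memory.
\end{definition}

\begin{proposition}\label{prop_ds}
For every integer $\lambda\ge14$ there are a prime $q\ge 3$ and a constant $\gamma$ with the following property. Let $z=q^m$, where $m$ is a positive multiple of $4$, and put
\[
D=z^\lambda,\qquad L=\lambda-12,\qquad K_s=D^{12\cdot3^{L-s}}\quad(1\le s\le L).
\]
Whenever $P\ge Hz^\gamma$, there is a staged inner product structure over $\F_q$ with these worst-case costs. Preprocessing takes time $\tilde O(Hz^\gamma)$. Stage $s$, for $0\le s\le L-1$, takes time
\[
\tilde O\big(P\sqrt{K_{s+1}\cdots K_L}\,/D\big).
\]
A query takes time $\tilde O(z^{13})$.
\end{proposition}

The query time is $\tilde O(D^{13/\lambda})$, an arbitrarily small power of the dimension. The construction starts from a bilinear identity of constant size. Fix an integer $\nu\ge13$ and a prime $q\ge(2\nu)^\nu$, and put
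\[
a=q^{12},\qquad M=q^{\nu-1},\qquad V=\F_q^\nu.
\]

We first set up a Reed--Muller code on $V$. Let $h=\lfloor(q-2)/\nu\rfloor$. The grid $\{0,\ldots,h\}^\nu\subseteq V$ has at least $(q/2\nu)^\nu\ge M$ points. Let $\Sigma$ be a set of $M$ of them. For $\tau\in\Sigma$, let $\chi_\tau$ be the polynomial of degree at most $h$ in each variable that equals $-1$ at $\tau$ and $0$ on the rest of the grid. Its total degree is at most $q-2$. Since $\sum_{t\in\F_q}t^e=0$ for $0\le e\le q-2$, the values of $\chi_\tau$ on any line sum to zero.

At least $M$ lines pass through each $\sigma\in\Sigma$. Choose $M$ of them and delete $\sigma$ from each. We get pairwise disjoint sets $J_{\sigma,1},\ldots,J_{\sigma,M}$ of size $q-1$ such that, for all $\tau\in\Sigma$,
\begin{equation}\label{eq_decode}
\sum_{v\in J_{\sigma,j}}\chi_\tau(v)=-\chi_\tau(\sigma)=
\begin{cases}1&\text{if }\tau=\sigma,\\0&\text{otherwise.}\end{cases}
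\end{equation}

Next let $U=[a]^\Sigma$. A \emph{fiber} of direction $\sigma\in\Sigma$ is a set of $a$ points of $U$ obtained by fixing every coordinate other than $\sigma$. Let $\mathcal F$ be the set of all fibers, and let $\sigma(\ell)$ be the direction of $\ell\in\mathcal F$. Each point lies in exactly one fiber of each direction, so $|\mathcal F|=M|U|/a$.

The inputs of the identity are a vector $x_\ell\in\F_q^a$ for each $\ell\in\mathcal F$ and a vector $y_j\in\F_q^a$ for each $j\in[M]$. For $\tau\in\Sigma$ and $v\in V$, let $y_{\tau,v}=y_j$ if $v\in J_{\tau,j}$, and let $y_{\tau,v}=0$ if there is no such $j$. For $u\in U$, $\ell\in\mathcal F$ and $v\in V$ define the linear forms
\begin{align*}
f_{u,v}&=\sum_{\ell'\ni u}\chi_{\sigma(\ell')}(v)\,x_{\ell'}[u_{\sigma(\ell')}],
& g_{u,v}&=\sum_{\tau\in\Sigma}y_{\tau,v}[u_\tau],\\
f_{\ell,v}&=\sum_{u\in\ell}f_{u,v},
& g_{\ell,v}&=-\sum_{\tau\ne\sigma(\ell)}y_{\tau,v}[\ell_\tau],
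\end{align*}
where $\ell_\tau$ is the common $\tau$-th coordinate of the points of $\ell$. These forms are indexed by the set $\Omega=(U\sqcup\mathcal F)\times V$. Finally, let
\[
\Omega(\ell,j)=(\ell\sqcup\{\ell\})\times J_{\sigma(\ell),j}\ \subseteq\ \Omega .
\]

\begin{lemma}\label{lem_id}
For all $\ell\in\mathcal F$ and $j\in[M]$ we have $\ip{x_\ell}{y_j}=\sum_{\pi\in\Omega(\ell,j)}f_\pi\, g_\pi$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma(\ell)$. For $u\in\ell$ and $v\in J_{\sigma,j}$ we have $g_{u,v}+g_{\ell,v}=y_j[u_\sigma]$. Hence
\[
\sum_{\pi\in\Omega(\ell,j)}f_\pi\, g_\pi
=\sum_{v\in J_{\sigma,j}}\sum_{u\in\ell}f_{u,v}\,(g_{u,v}+g_{\ell,v})
=\sum_{u\in\ell}y_j[u_\sigma]\sum_{v\in J_{\sigma,j}}f_{u,v}.
\]
By (\ref{eq_decode}) the last inner sum is $x_\ell[u_\sigma]$. As $u$ runs over $\ell$, the coordinate $u_\sigma$ runs over $[a]$.
\end{proof}

The identity has two kinds of products. Those indexed by $U\times V$ are fewer, by a factor $M/a$, than those indexed by $\mathcal F\times V$, so they are cheap to tabulate. Of the second kind, an inner product of dimension $q^{12}$ uses only $q-1$. The number of input vectors is exponential in $M$, but it is a constant, and all sizes in a tensor power of the identity are polynomially related. Such a tensor power gives the next lemma, whose proof is in the appendix.

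\begin{lemma}\label{lem_level}
For $\nu$ and $q$ as above there is a constant $\gamma_0$ with the following property. Let $z=q^m$, where $m$ is a positive multiple of $4$, and put $K=z^{\nu-1}$ and $G=|\mathcal F|^m$. Let $D$ be a multiple of $z^{12}$, and let $Y$ be a matrix over $\F_q$ with $D$ rows and columns indexed by $[K]\times[R]$. In time $\tilde O(z^{\gamma_0}DR)$ one can preprocess $Y$ and produce a $(D/z)\times R$ matrix $Y^{\ell,j}$ for each $(\ell,j)\in[G]\times[K]$. Afterwards:
\begin{itemize}
\item[(a)] from vectors $x_1,\ldots,x_G\in\F_q^D$, one can build a table in time $\tilde O(G\cdot z^{11}DRK^{1/4})$;
\item[(b)] from the table and $(\ell,j)$, one can compute a vector $x^{\ell,j}\in\F_q^{D/z}$ in time $\tilde O(z^{11}D)$;
\item[(c)] from the table and $(\ell,j,r)$, one can compute a scalar $\theta(\ell,j,r)$ in time $\tilde O(z^{13})$.
\end{itemize}
For all $(\ell,j,r)\in[G]\times[K]\times[R]$ these satisfy
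\begin{equation}\label{eq_level}
\ip{x_\ell}{Y[j,r]}=\theta(\ell,j,r)+\ip{x^{\ell,j}}{Y^{\ell,j}[r]}.
\end{equation}
\end{lemma}

The matrices $Y^{\ell,j}$ depend only on $Y$, and the vectors $x^{\ell,j}$ do not depend on $r$. The last term of (\ref{eq_level}) is therefore a smaller instance of the same problem, and we can iterate.

\begin{proof}[Proof of Proposition \ref{prop_ds}]
Put $R_s=K_{s+1}\cdots K_L$, with $R_L=1$. Summing a geometric series gives
\begin{equation}\label{eq_K}
K_s=D^{12}R_s^2\qquad(1\le s\le L).
\end{equation}
Define $\nu_s\ge 13$ by $K_s=z^{\nu_s-1}$. These integers depend only on $\lambda$, and $\nu_1$ is the largest. Fix a prime $q\ge(2\nu_1)^{\nu_1}$.

The structure has $L$ levels. The library of level $s$ has $H_s$ matrices, each with $D/z^{s-1}$ rows and with columns indexed by $[K_s]\times\cdots\times[K_L]$. Level $1$ has the given library. For $s<L$ we apply Lemma~\ref{lem_level}, with $\nu=\nu_s$ and $R=R_s$, to every matrix of level $s$. Let $G_s$ be the corresponding value of $G$. The $H_{s+1}=H_sG_sK_s$ matrices produced form the library of level $s+1$. The matrices of level $L$ have $z^{13}$ rows.

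All of $G_s$, $K_s$ and $H_s/H$ are bounded by a power of $z$ that depends only on $\lambda$. We can thus choose $\gamma$ so that preprocessing takes time $\tilde O(Hz^\gamma)$, and so that $H_sG_s\le Hz^\gamma\le P$ for all $s<L$.

Suppose that $P$ requests of level $s<L$ are available. For $s=1$ they are the input of stage $0$. We sort them by the matrix they name, and divide the requests for each matrix into batches of size $G_s$. Incomplete batches are filled with zero vectors, which adds at most $H_sG_s\le P$ vectors. For each batch we build the table of Lemma \ref{lem_level}(a), and for each request we record its batch and its position $\ell$ in that batch. This work ends stage $s-1$.

Stage $s$ begins with the arrival of an index $j_s$ for each request. A request for the matrix $Y$, in position $\ell$ of its batch, is turned into a request of level $s+1$ with matrix $Y^{\ell,j_s}$ and vector $x^{\ell,j_s}$. The vector is computed by Lemma \ref{lem_level}(b).

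When a query arrives, the whole column index of that request is known. Applying (\ref{eq_level}) at each level $s<L$, with $r=(j_{s+1},\ldots,j_L)$, expresses the answer as a sum of $L-1$ scalars $\theta$ and one inner product of dimension $z^{13}$. The query time is $\tilde O(z^{13})$.

It remains to bound the cost of the stages. The tables of level $s$ are built in stage $s-1$. Up to logarithmic factors, their cost per request is at most
\[
z^{11}DR_sK_s^{1/4}\ \le\ D^2R_sK_s^{1/4}\ =\ \sqrt{K_sR_s}\,/D\ =\ \sqrt{R_{s-1}}\,/D,
\]
where the first equality uses $K_s^{1/4}=D^3\sqrt{R_s}$ from (\ref{eq_K}). Sorting, copying and computing the shorter vectors cost $\tilde O(D^2)$ per request in each stage. This is within the claimed bound, since $R_s\ge D^{12}$ for all $s\le L-1$.
\end{proof}

\section{Quantum Algorithm for the Distance Product}\label{sec_main}

In this section we prove Theorem \ref{th_main}. We first explain how independent nested searches can share a staged computation. The shared tables entangle the searches while they exist. However, each search receives an exact answer that depends only on its own indices, so once the tables are erased the effect is that of independent oracle calls. We then apply this to the problem of detecting exact sums, to which the distance product reduces by scaling.

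\begin{definition}\label{def_eval}
Let $\phi_1,\ldots,\phi_P\colon[N_0]\times\cdots\times[N_L]\to\{0,1\}$. A \emph{staged evaluator} with costs $T_0,\ldots,T_L\ge1$ is a sequence of deterministic algorithms $\mathcal A_0,\ldots,\mathcal A_L$, run in this order. Algorithm $\mathcal A_s$ receives arbitrary indices $j^1_s,\ldots,j^P_s\in[N_s]$ and runs in time at most $PT_s$. It may read, but not modify, the input, any precomputed data, and everything received or written by the earlier algorithms. Algorithm $\mathcal A_L$ outputs $\phi_i(j^i_0,\ldots,j^i_L)$ for all $i\in[P]$.
\end{definition}

\begin{lemma}\label{lem_lockstep}
Let $L$ be a constant. Given a staged evaluator, a quantum RAM can decide for every $i\in[P]$ whether $\phi_i$ takes the value $1$, with high probability, in total time
\[
\tilde O\Big(P\sum_{s=0}^L T_s\sqrt{N_0\cdots N_s}\Big).
\]
\end{lemma}

\noindent
This is a parallel form of nested quantum search \cite{BCW98}. Its proof is in the appendix.

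Let $A$, $B$ and $C$ be integer matrices of sizes $n_1\times n_2$, $n_2\times n_3$ and $n_1\times n_3$. An index $k$ is a \emph{witness} for $(i,j)$ if $A[i,k]+B[k,j]=C[i,j]$.

\begin{proposition}\label{prop_exact}
There is an absolute constant $c\in(0,1/2]$ with the following property. Suppose that $n_1\ge n_2$ and that all entries of $A$, $B$ and $C$ have absolute value at most $W$, and let $\rho$ be as in Theorem \ref{th_main}. Then a quantum RAM can find all pairs $(i,j)$ that have a witness, with high probability, in time $\tilde O(n_1n_3\sqrt{n_2}/\rho^c)$.
\end{proposition}

\begin{proof}
We use Proposition \ref{prop_ds} with $\lambda=57$ and keep its notation. Put
\[
d=z^{28},\qquad \Pi=z^{29},\qquad S=K_1\cdots K_L/\Pi,
\]
so that $D=d\,\Pi$. Increasing $\gamma$ if necessary, assume $z^\gamma\ge DK_1\cdots K_L$. Let $\Gamma\ge 2$ be a constant such that $z^\Gamma\ge\max\{z^\gamma,(dSz)^2\}$ for all $z$, and put $c=1/\Gamma$.

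Let $N=2n_1n_2n_3(W+1)$, and let $C_0$ be a sufficiently large constant. If $\rho^c<C_0\log^2N$, a separate quantum search for each entry already meets the claimed bound. Otherwise let $z$ be the largest power of $q^4$ not exceeding $\rho^c$. Then $z\ge\rho^c/q^4$, and
\begin{equation}\label{eq_sizes}
n_1\ge n_2z^\gamma,\qquad n_2\ge(dSz)^2,\qquad n_3\ge S .
\end{equation}

Divide the columns of $B$ and $C$ into $O(n_3/S)$ strips of $S$ columns, repeating a column if needed. It suffices to treat one strip in time $\tilde O(n_1S\sqrt{n_2}/z)$. We identify its columns with
\[
[K_1]\times\cdots\times[K_{L-1}]\times[K_L/\Pi].
\]
Likewise, repeat an inner index until the number of inner indices is a multiple of $dS$, and divide them into $H$ blocks of size $d$. Then $S$ divides $H$, and $H\le2n_2/d\le n_2$. We write $(e,k)$ for the $k$-th index of block $e$.
\vspace{2mm}

\noindent{\bf Step 1: from blocks to inner products.}
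Choose a uniformly random prime $p\le\Pi$ and a uniformly random $\xi\in\F_q^d$. Index the $D$ coordinates by the pairs $(k,t)$ with $k\in[d]$ and $0\le t<\Pi$. For a row $i$, a block $e$, a column $j$ of the strip and an integer $0\le b<\Pi$, define two vectors as follows.
\begin{itemize}
\item The vector $x_{i,e}$ has entry $\xi_k$ at $(k,t)$ if $t=A[i,(e,k)]\bmod p$, and entry $0$ otherwise.
\item The vector $Y_e[j,b]$ has entry $1$ at $(k,t)$ if $t=(b-B[(e,k),j])\bmod p$, and entry $0$ otherwise.
\end{itemize}
We merge $b$ with the last component of $j$, so that the columns of $Y_e$ are indexed by $[K_1]\times\cdots\times[K_L]$. For $b=C[i,j]\bmod p$ we have
\begin{equation}\label{eq_hash}
\ip{x_{i,e}}{Y_e[j,b]}=\sum_{k\,:\ A[i,(e,k)]+B[(e,k),j]\,\equiv\, C[i,j]\ (\mathrm{mod}\ p)}\xi_k .
\end{equation}

If block $e$ contains a witness for $(i,j)$, the sum has at least one term. It is then nonzero with probability $1-1/q\ge2/3$. If the block contains no witness, the sum is empty unless $p$ divides one of $d$ nonzero integers of absolute value at most $3W$. This holds for $O(d\log N)$ primes, out of $\Omega(\Pi/\log\Pi)$. Its probability is $O(\log^2N/z)$, which is at most $1/3$ by the choice of $C_0$.

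We make $\Theta(\log N)$ independent choices of $(p,\xi)$, and call a triple $(i,e,j)$ \emph{marked} if (\ref{eq_hash}) is nonzero for a majority of them. By a Chernoff bound and a union bound, with high probability the marked triples are exactly those for which $e$ contains a witness for $(i,j)$. We condition on this event. It covers all triples at once, so later choices may be adaptive.

For each choice of $(p,\xi)$ we write down the library $Y_1,\ldots,Y_H$ and preprocess it as in Proposition \ref{prop_ds}. By (\ref{eq_sizes}) we have $Hz^\gamma\le n_1$. Thus preprocessing costs $\tilde O(n_1)$, and each structure can serve $P=n_1$ requests.
\vspace{2mm}

\noindent{\bf Step 2: one test for every row.}
Suppose that each row $i$ has selected a nonempty interval $E_i$ of at most $H/S$ blocks and a set $Q_i$ of columns of the strip, both stored in memory. A \emph{round} decides, for all $i$ together, whether some triple $(i,e,j)$ with $e\in E_i$ and $j\in Q_i$ is marked.

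We apply Lemma \ref{lem_lockstep} with
\[
N_0=H/S,\qquad N_s=K_s\ \ (1\le s<L),\qquad N_L=K_L/\Pi .
\]
Note that $N_0\cdots N_L=H$. For row $i$, the index $j_0$ selects the $j_0$-th block $e$ of $E_i$, or its last block if $j_0>|E_i|$. The indices $j=(j_1,\ldots,j_L)$ select a column. The function $\phi_i$ equals $1$ when $j\in Q_i$ and $(i,e,j)$ is marked.

The evaluator performs the following operations for each choice of $(p,\xi)$. Algorithm $\mathcal A_0$ computes, for each row $i$, the vector $x_{i,e}$ of its selected block. It then runs stage $0$ on the requests $(e,x_{i,e})$. Computing a vector takes time $\tilde O(D)$, which is within the cost of that stage. For $1\le s<L$, algorithm $\mathcal A_s$ runs stage $s$. Algorithm $\mathcal A_L$ knows the column $j$ of each row $i$. It computes $b=C[i,j]\bmod p$ and obtains (\ref{eq_hash}) by one query. Finally, it takes the majority over the choices of $(p,\xi)$ and checks whether $j\in Q_i$.

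By Proposition \ref{prop_ds}, for $s<L$ we have
\[
T_s\sqrt{N_0\cdots N_s}=\tilde O\big(\sqrt{N_0K_1\cdots K_L}\,/D\big)=\tilde O\big(\sqrt{H\Pi}\,/D\big)=\tilde O(\sqrt H),
\]
and $T_L=\tilde O(z^{13})$. Since $\sqrt d=z^{14}$, a round takes time
\[
\tilde O\big(n_1z^{13}\sqrt H\big)=\tilde O\big(n_1\sqrt{n_2}/z\big).
\]

\noindent{\bf Step 3: finding all pairs with a witness.}
Divide the blocks into $S$ intervals of $H/S$ blocks. Each row $i$ starts with all $S$ columns in $Q_i$ and goes through these intervals in order. It tests the current interval, and moves to the next one if the answer is negative. If the answer is positive, it uses binary search, with $O(\log H)$ more tests, to find a block containing a witness for some column of $Q_i$. It inspects this block directly in time $\tilde O(dS)$. Every column of $Q_i$ with a witness in the block is reported and removed from $Q_i$. The row then tests the same interval again.

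A row leaves an interval only when that interval has no witness for any unreported column, so every pair with a witness is reported. Each row leaves $S$ intervals. It performs at most $S$ binary searches, since each one removes a column. It therefore makes $\tilde O(S)$ tests. We serve the next test of every row in one round, giving arbitrary tests to rows that have finished. The total time for the strip is
\[
\tilde O\big(S\cdot n_1\sqrt{n_2}/z+n_1dS^2\big),
\]
and the first term dominates by (\ref{eq_sizes}). We stop the algorithm if it exceeds this bound. With high probability all rounds of all strips are correct, and then it does not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Add $W$ to all finite entries and replace $\infty$ by $4W+1$. An entry of the new product exceeds $4W$ exactly when the original entry is infinite, and otherwise it equals the original entry plus $2W$. We may thus assume that all entries are finite and nonnegative.

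Let $C^{(t)}=\lfloor A/2^t\rfloor\star\lfloor B/2^t\rfloor$, with entrywise rounding. Then $C^{(0)}=A\star B$, and $C^{(t)}=0$ once $2^t>4W+1$. Since $\lfloor x/2^t\rfloor-2\lfloor x/2^{t+1}\rfloor\in\{0,1\}$, we have
\[
2C^{(t+1)}[i,j]\ \le\ C^{(t)}[i,j]\ \le\ 2C^{(t+1)}[i,j]+2 .
\]
Hence $C^{(t)}[i,j]$ is the least of these three values that has a witness in the rounded matrices. Three calls to Proposition \ref{prop_exact} compute $C^{(t)}$ from $C^{(t+1)}$, and $O(\log(W+2))$ calls compute $C^{(0)}$.
\end{proof}

The gap between $n_1$ and $n_2$ is needed only to ensure that $n_1\ge Hz^\gamma$, that is, that there are enough searches to fill the batches. One cannot create this gap by cutting a square product into $h$ products of inner dimension $n/h$. Doing so raises the Grover bound by a factor $\sqrt h$, while Theorem \ref{th_main} saves at most $h^c$.

\section{Applications: Square Matrices and Shortest Paths}\label{sec_app}

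\subsection{Problems on Square Matrices}

\begin{proof}[Proof of Theorem \ref{th_square}]
For (i), stack $A_1,\ldots,A_h$ into an $hn\times n$ matrix and apply Theorem \ref{th_main}. Here $\rho=h$.

For (ii), suppose that the first $s$ powers of $A$ are known. Multiplying each of them by the $s$-th power gives the next $s$ powers, and by (i) this takes time $\tilde O(s^{1-c}n^{5/2})$. We do this for $s=1,2,4,\ldots$ while $s<h$. All finite entries remain of polynomial size.

For (iii), replace $A[i,k]$ by $nA[i,k]+k-1$ and $B[k,j]$ by $nB[k,j]$. The $n$ sums of each pair $(i,j)$ are now distinct. Each one determines its index $k$ and the original sum, and their order refines the original order.

Sample $s=\lceil n/2h\rceil$ indices independently and uniformly, and compute the distance product restricted to them. By Theorem \ref{th_main} this takes time $\tilde O\big(n^2\sqrt{n/h}/\min\{h,n/h\}^c\big)$. Fix a pair $(i,j)$ and one of its $h$ best indices. That index attains the restricted minimum if it is drawn exactly once and no other of the $h$ best is drawn. This has probability
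\[
\frac sn\Big(1-\frac hn\Big)^{s-1}\ \ge\ \frac1{2h}\Big(1-\frac{(s-1)h}{n}\Big)\ \ge\ \frac1{4h}.
\]
After $O(h\log n)$ repetitions, with high probability every pair has seen all of its $h$ smallest sums. We extract them by sorting in time $\tilde O(hn^2)$, which is within the claimed bound because $c\le1/2$.
\end{proof}

\subsection{Directed Graphs with Small Weights}

In Zwick's algorithm, the products of large inner dimension have small entries and are handled algebraically. The others are rectangular, so Theorem \ref{th_main} applies to them.

\begin{proof}[Proof of Theorem \ref{th_apsp}]
For $r\in[0,1]$ put
\[
\varphi(r)=\omega(1,r,1)+1-r,\qquad\psi(r)=2+r/2-c\cdot\min\{r,1-r\}.
\]
By the definition of $\mu$ and Fact \ref{fact_omega},
\[
\varphi(\mu)=2+\mu/2\ \ge\ 7/3\ >\ \omega=\varphi(1).
\]
Since $\varphi$ is convex, $\varphi(r)<2+\mu/2$ for every $r\in(\mu,1]$. We also have $\psi(\mu)<2+\mu/2$, because $0<\mu<1$. By continuity we can fix $r\in(\mu,1)$ such that both $\varphi(r)$ and $\psi(r)$ are less than $2+\mu/2$.

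Consider one of the products of Fact \ref{fact_zwick}(ii), with parameter $s$, and cut it into products of shape $n\times n^r\times n$, padding with $\infty$ if needed. If $s\ge n^{1-r}$, there are $\tilde O(1)$ pieces, and Theorem \ref{th_main} computes them in time $\tilde O(n^{\psi(r)})$. If $s<n^{1-r}$, there are $\tilde O(n^{1-r}/s)$ pieces, and Fact \ref{fact_zwick}(i) computes them in total time $n^{\varphi(r)+o(1)}$. The theorem therefore holds for any positive $\varepsilon<2+\mu/2-\max\{\varphi(r),\psi(r)\}$.
\end{proof}

\section*{Appendix: Proofs of Lemma \ref{lem_level} and Lemma \ref{lem_lockstep}}

\begin{proof}[Proof of Lemma \ref{lem_level}]
Identify $[G]$ with $\mathcal F^m$ and $[K]$ with $[M]^m$. Let $D_0=D/z^{12}$. Since $a^m=z^{12}$, a vector of $\F_q^D$ consists of pieces in $\F_q^{D_0}$ indexed by $k\in[a]^m$. We write $x_\ell[k]$ for the pieces of $x_\ell$, and $y_{j,r}[k]$ for those of the column $Y[j,r]$.
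\vspace{2mm}

\noindent{\bf The tensor power}

Let $\Phi$ and $\Psi$ be the coefficient matrices of the forms $f_\pi$ and $g_\pi$ of Section \ref{sec_ds}. Substituting unit vectors in Lemma \ref{lem_id} shows that, for $\ell,\ell'\in\mathcal F$, $j,j'\in[M]$ and $k,k'\in[a]$,
\begin{equation}\label{eq_coef}
\sum_{\pi\in\Omega(\ell,j)}\Phi[\pi,(\ell',k)]\,\Psi[\pi,(j',k')]=
\begin{cases}1&\text{if }\ell'=\ell,\ j'=j\text{ and }k'=k,\\0&\text{otherwise.}\end{cases}
\end{equation}
From now on $\ell$, $j$, $k$ and $\pi$ denote strings of length $m$. For $\pi\in\Omega^m$ and $r\in[R]$ define two vectors of $\F_q^{D_0}$ by
\[
f_\pi=\sum_{\ell,k}\Phi^{\otimes m}[\pi,(\ell,k)]\,x_\ell[k],\qquad
g_{\pi,r}=\sum_{j,k}\Psi^{\otimes m}[\pi,(j,k)]\,y_{j,r}[k],
\]
and let $\Omega(\ell,j)=\Omega(\ell_1,j_1)\times\cdots\times\Omega(\ell_m,j_m)$. Multiplying $m$ copies of (\ref{eq_coef}) gives
\begin{equation}\label{eq_power}
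\ip{x_\ell}{Y[j,r]}=\sum_{\pi\in\Omega(\ell,j)}\ip{f_\pi}{g_{\pi,r}}.
\end{equation}
This sum has $((a+1)(q-1))^m\le(aq)^m=z^{13}$ terms.
\vspace{2mm}

\noindent{\bf Shared and private terms}

The \emph{weight} of $\pi\in\Omega^m$ is the number of its components that lie in $U\times V$. Call $\pi$ \emph{shared} if its weight is at least $3m/4$, and \emph{private} otherwise. The number of strings of weight $t$ is
\[
\binom mt|U|^t|\mathcal F|^{m-t}|V|^m=\binom mt\,G\,z^\nu\,(a/M)^t .
\]
Since $a/M=q^{13-\nu}\le1$ and $2^m\le z$, the number of shared strings in all of $\Omega^m$ is at most
\begin{equation}\label{eq_shared}
G\,z^{1+\nu+3(13-\nu)/4}=G\,z^{11}K^{1/4}.
\end{equation}
A single set $\Omega(\ell,j)$ has $\binom mt a^t(q-1)^m$ strings of weight $t$. The number of its private strings is therefore at most
\begin{equation}\label{eq_private}
2^m\,a^{3m/4}\,q^m\le z^{11}.
\end{equation}

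Let $\theta(\ell,j,r)$ be the sum of the shared terms of (\ref{eq_power}). List the private strings of $\Omega(\ell,j)$ in a fixed order. Let $x^{\ell,j}$ be the concatenation of their vectors $f_\pi$, and let $Y^{\ell,j}[r]$ be the concatenation of their vectors $g_{\pi,r}$. By (\ref{eq_private}), both can be padded with zeros to dimension $z^{11}D_0=D/z$. Equation (\ref{eq_power}) then becomes (\ref{eq_level}).
\vspace{2mm}

\noindent{\bf Running times}

In preprocessing we compute all vectors $g_{\pi,r}$, all matrices $Y^{\ell,j}$, a sorted list of the shared strings, and the list of private strings of each $\Omega(\ell,j)$. The sets $\Omega^m$, $\mathcal F^m$, $[M]^m$ and $[a]^m$ have size polynomial in $z$, with exponents depending only on $q$ and $\nu$. Direct computation thus takes time $\tilde O(z^{\gamma_0}DR)$ for a suitable $\gamma_0$.

For (a), we first compute and store $f_\pi$ for all strings of weight $m$. This is a multiplication by $\Phi_0^{\otimes m}$, where $\Phi_0$ consists of the rows of $\Phi$ indexed by $U\times V$. The matrix $\Phi_0$ has constant size, with $|U||V|$ rows and $a|\mathcal F|=|U|M\le|U||V|$ columns. Applying it to one tensor factor at a time (Yates's algorithm) takes time
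\[
\tilde O\big((|U||V|)^mD_0\big)=\tilde O\big(G(aq)^mD_0\big)=\tilde O(GzD).
\]
In the base identity, each form $f$ indexed by a fiber is the sum of $a$ forms indexed by points. Consequently every $f_\pi$ is a sum of at most $a^m$ stored vectors, and can now be computed in time $\tilde O(D)$. We complete the table by storing $\ip{f_\pi}{g_{\pi,r}}$ for every shared $\pi$ and every $r\in[R]$. By (\ref{eq_shared}), the total time is $\tilde O(Gz^{11}DRK^{1/4})$.

For (b), we compute at most $z^{11}$ vectors $f_\pi$, each in time $\tilde O(D)$. For (c), we go through the at most $z^{13}$ strings of $\Omega(\ell,j)$, locate the shared ones by binary search, and add their stored values.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_lockstep}]
By repeating an index we may assume that each $N_s$ is a power of two. For $-1\le s\le L$, let $\phi_i^s(j_0,\ldots,j_s)$ be the OR of $\phi_i(j_0,\ldots,j_L)$ over all $j_{s+1},\ldots,j_L$. The bits we want are the $\phi_i^{-1}$.

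Run the algorithms $\mathcal A_s$ reversibly, as in Fact \ref{fact_rev}. An \emph{$s$-configuration} is a basis state consisting of indices $j^i_0,\ldots,j^i_s$ for all $i\in[P]$, together with the memory and history left by $\mathcal A_0,\ldots,\mathcal A_s$ on those indices. The only $(-1)$-configuration is the initial state.

By downward induction on $s$ we construct a circuit $\mathcal U_s$ that uses the registers of an $s$-configuration only as controls. On any $s$-configuration, with its workspace at zero and with $P$ target qubits in any state, it adds $\phi^s_i(j^i_0,\ldots,j^i_s)$ to the $i$-th target for all $i$ and clears its workspace, up to error $\eta_s$ in norm. The same bound then holds on a superposition of $s$-configurations, since the error vectors of distinct configurations are orthogonal. Let $C_s$ be the cost of $\mathcal U_s$.

The circuit $\mathcal U_L$ adds the output of $\mathcal A_L$ to the targets, so $\eta_L=0$ and $C_L=O(P)$. Suppose that $\mathcal U_s$ has been constructed, and let $\mathcal O_s$ be the circuit that runs $\mathcal A_s$, applies $\mathcal U_s$ and undoes $\mathcal A_s$. Fix an $(s-1)$-configuration. Up to error $\eta_s$, the circuit $\mathcal O_s$ clears all the memory it uses and acts as
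\[
\bigotimes_{i=1}^P\ket{j^i_s,\,b_i}\ \longmapsto\ \bigotimes_{i=1}^P\ket{j^i_s,\;b_i\oplus\phi^s_i(j^i_0,\ldots,j^i_s)} .
\]
This map is a tensor product of $P$ oracles, one for each search.

To obtain $\mathcal U_{s-1}$, place side by side $P$ copies of the circuit of Fact \ref{fact_search}, with parameters $N_s$ and $\eta$. The copies have the same number $\tau_s=O(\sqrt{N_s}\log(1/\eta))$ of oracle gates. For each $t\le\tau_s$, implement the $t$-th oracle gates of all copies by one application of $\mathcal O_s$. The $(s-1)$-configuration is used only as a control. With exact oracles the total error would be at most $P\eta$, and each application of $\mathcal O_s$ adds at most $\eta_s$. Hence
\[
\eta_{s-1}\le P\eta+\tau_s\eta_s,\qquad C_{s-1}=\tilde O\big(\sqrt{N_s}\,(PT_s+C_s)\big).
\]
Since $L$ is constant, a sufficiently small inverse polynomial $\eta$ makes $\eta_{-1}$ any desired inverse polynomial. Unrolling the second recurrence bounds $C_{-1}$ as claimed. We apply $\mathcal U_{-1}$ to targets set to zero and measure them.
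\end{proof}

\end{document}
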